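\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[When a Gaussian disco matrix forgets its seed]{The Depth at which the Eigenvalues of a Gaussian Disco Matrix Forget the Seed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The disco construction of Blackwell et al.\ starts from an $N\times N$ real symmetric matrix, the seed, and doubles it $d$ times by adjoining Wigner blocks. For a palindromic Toeplitz seed they showed that the limiting spectral measure tends to the semi-circular law as $d\to\infty$. We determine how far this loss of memory can be strengthened when the adjoined blocks come from the Gaussian Orthogonal Ensemble, by comparing the joint laws of all $2^dN$ eigenvalues in total variation.

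The trace of the seed is remembered forever, and nothing else is. Once the trace is removed, a palindromic Toeplitz seed with Gaussian entries becomes indistinguishable from a Wigner seed if and only if $d/N\to\infty$, and we compute the limiting distance when $d/N$ converges. If the entries of the seeds are random signs, there is instead a cutoff at depth $\log_2N+O(1)$. Behind both results is a two-sided estimate for the distance in terms of finitely many free cumulants. It holds for all traceless seeds of norm at most $\sqrt N\log N$, at all depths exceeding a fixed multiple of $\log N$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{History}

Imposing a pattern on a random matrix can change its spectrum completely. A Wigner matrix obeys the semi-circular law. A palindromic symmetric Toeplitz (PST) matrix, which has entries $b_{|x-y|}$ with $b_j=b_{N-1-j}$, has a Gaussian limiting spectral measure, as Massey, Miller and Sinsheimer \cite{MMS} proved. Blackwell et al.\ \cite{B19,B21} combined the two ensembles through the \emph{disco} construction
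\begin{equation}\label{eq:disco}
\D_0\ =\ A,\qquad \D_j\ =\ \begin{pmatrix}\D_{j-1}&B_j\\ B_j&\D_{j-1}\end{pmatrix};
\end{equation}
see \cite{Dunn} for a related block operation. We call $A$ the \emph{seed}. The main theorem of \cite{B21} takes a PST seed and Wigner blocks $B_j$. It identifies the limiting spectral measure of $\D_d/\sqrt{2^dN}$ as the free convolution of a Gaussian of variance $2^{-d}$ with a semi-circular law of variance $1-2^{-d}$. Thus the seed disappears from the limit as $d\to\infty$.

We ask whether it also disappears from the full list of eigenvalues, and at what depth. This is a question about total variation. Sharp thresholds of this kind are known for Wishart matrices against the Gaussian Orthogonal Ensemble (GOE) \cite{BDER,JL,RR}, for rank one deformations of the GOE \cite{MRZ}, and for the Dyson--Ornstein--Uhlenbeck process \cite{BCL}. We know of no such result for \eqref{eq:disco}.

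The obstacle is that the spectrum of $\D_j$ is the union of the spectra of $\D_{j-1}+B_j$ and $\D_{j-1}-B_j$, with the \emph{same} $B_j$. This pair of matrices determines $\D_{j-1}$, so no translation of the Gaussian noise hides a change of seed. The usual coupling of Dyson Brownian motions treats only one of the two matrices at a time. Moreover, the number of observed eigenvalues doubles at each step, and this offsets the dilution of the seed exactly at the level of the second moment.

\subsection{New Results}

Throughout, $n_j=2^jN$. The blocks $B_j$ are independent of each other and of the seed, and $B_j$ is a GOE matrix of order $n_{j-1}$: its entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ elsewhere. We write $\tr$ for the normalized trace.

\begin{defi}
For two seeds $A,A'$ of order $N$, deterministic or random, $\Delta_d(A,A')\in[0,1]$ is the total variation distance between the laws of the ordered eigenvalue lists of the two matrices $\D_d$ built from them.
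\end{defi}

Since $\tr\D_d=\tr A$, the trace of the seed is visible at every depth. We therefore pass to the centered seed $A^\circ=A-(\tr A)I$, which amounts to subtracting from the eigenvalues of $\D_d$ their average. Our first result concerns the seed used in \cite{B21}.

\begin{thm}\label{thm:pst}
Let $p$ be a distribution with mean $0$, variance $1$, fourth moment $\mu_4$, and finite moments of all orders. Let $A$ be a PST matrix and $A'$ a Wigner matrix, both of order $N$, whose independent entries have law $p$. Let $N\to\infty$ and $d=d(N)$.
\begin{itemize}
\item[(a)] Suppose $\mu_4>1$ and $d/N\to t\in[0,\infty]$. Then
\[
\Delta_d(A^\circ,A'^\circ)\ \longrightarrow\ \TV\Big(\mathcal N(0,t),\ \mathcal N\big(0,t+\tfrac{\mu_4-1}{2}\big)\Big),
\]
where the limit is read as $1$ for $t=0$ and as $0$ for $t=\infty$.
\item[(b)] Suppose $\mu_4=1$, so that the entries are random signs, and put $t=N/2^d$. Then
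\[
\frac{t^2}{C+t^2}-o(1)\ \le\ \Delta_d(A^\circ,A'^\circ)\ \le\ C\sqrt t+o(1).
\]
The same bounds hold for every $p$, with $C=C(p)$, if each centered seed is first rescaled so that the normalized trace of its square is $N$.
\end{itemize}
\end{thm}

The limiting spectral measure does not depend on $p$, but the depth needed to forget the seed does. It is $\log_2N+O(1)$ for random signs and of order $N$ for every other $p$ in the theorem. In particular, the conclusion of \cite{B21} cannot be improved to total variation under the sole assumption that $d\to\infty$.

For general seeds, let $\kappa_k(A)$ be the $k$-th free cumulant of the empirical spectral measure of $A$, with no rescaling of the eigenvalues. If $\tr A=0$, then $\kappa_2=\tr A^2$, $\kappa_3=\tr A^3$ and $\kappa_4=\tr A^4-2(\tr A^2)^2$.

\begin{thm}\label{thm:main}
Fix an integer $K\ge3$ and $\alpha>2/(K-1)$. Let $A,A'$ be deterministic traceless real symmetric matrices of order $N$ and operator norm at most $\sqrt N\log N$. Let $d\ge\alpha\log_2N$, and put
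\[
\Theta\ =\ \frac{|\kappa_2(A)-\kappa_2(A')|}{\sqrt d}+\sum_{k=3}^K\frac{|\kappa_k(A)-\kappa_k(A')|}{(2^dN)^{k/2-1}}.
\]
Then
\[
\frac{\Theta^2}{C+\Theta^2}-o(1)\ \le\ \Delta_d(A,A')\ \le\ C\,\Theta+o(1).
\]
Here $C=C(K,\alpha)$, and $o(1)\to0$ as $N\to\infty$, uniformly in $d$, $A$ and $A'$.
\end{thm}

For such seeds and depths, then, $\Delta_d\to0$ if and only if $\Theta\to0$. Suppose for example that the first cumulant in which the seeds differ is the $k$-th, with $k\ge3$, and that the difference has the natural order $N^{k/2}$. Taking $K=k$ gives a cutoff at depth $\frac{2}{k-2}\log_2N+O(1)$. If the second cumulants differ by order $N$, the required depth is of order $N^2$. We also obtain a statement for seeds of fixed size.

\begin{cor}\label{cor:fixed}
Fix real symmetric matrices $A,A'$ of the same order. If $\Tr A=\Tr A'$, then $\Delta_d(A,A')\to0$ as $d\to\infty$. Otherwise $\Delta_d(A,A')=1$ for all $d$.
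\end{cor}

The lower bounds come from moments, and the work lies in showing that no other statistic does better. After the preliminaries of \S\ref{sec:prelim}, we show in \S\ref{sec:tv} that one disco step turns Euclidean closeness of spectra into closeness in total variation, with a constant independent of the dimension. In \S\ref{sec:contract} we show that a step contracts the Euclidean distance in all but finitely many directions. These are combined in \S\ref{sec:iterate}, and the theorems follow in \S\ref{sec:general} and \S\ref{sec:pst}.

The plan of treating finitely many slow modes separately, contracting the rest, and integrating by parts on Gaussian space is borrowed from the ergodic theory of stochastic PDE \cite{HM}. The rates $2^{1-k/2}$ below are the eigenvalues of the linearized free central limit operator, found by Anshelevich \cite{An}. The spectral gap in Appendix \ref{app:gap} is a variant of the fact that random matrices give quantum expanders \cite{Ha}.

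\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or of the length of a random vector. A vector in $\R^n$ is identified with a diagonal matrix. Constants $c,C>0$ may change from line to line and depend only on parameters declared fixed. The orders $n$ and $N$ are always large, and $L=\log N$.

\subsection{The spectra as a Markov chain}

For $\Lambda\in\R^n$ and a symmetric matrix $B$, let $S(\Lambda,B)\in\R^{2n}$ list the eigenvalues of $\Lambda+B$ and $\Lambda-B$ together, in increasing order. By orthogonal invariance of the GOE, the ordered spectra $\Lambda_j$ of $\D_j$ have the law of the Markov chain
\[
\Lambda_{j+1}\ =\ S(\Lambda_j,B_{j+1}).
\]
Hence $\Delta_d$ is nonincreasing in $d$. Applying the Hoffman--Wielandt inequality to \eqref{eq:disco}, and squaring \eqref{eq:disco}, we get
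\begin{align}
|S(\Lambda,B)-S(\Lambda',B')|^2\ &\le\ 2|\Lambda-\Lambda'|^2+2|B-B'|^2,\label{eq:HW}\\
\kappa_2(\Lambda_j)\ &=\ \kappa_2(A)+Z_j,\qquad Z_j\ :=\ \sum_{i\le j}\tr B_i^2.\label{eq:walk}
\end{align}
For a GOE matrix of order $n$, the variable $\tr B^2$ is $2/n$ times a chi-square variable with $n(n+1)/2$ degrees of freedom, so its variance is $4+4/n$. Thus $Z_j$ has a log-concave density and variance $4j+O(1/N)$. Such a density is unimodal and bounded by the reciprocal of the standard deviation, which gives
\begin{equation}\label{eq:shift}
\TV(Z_j,Z_j+x)\ \le\ |x|/\sqrt j.
\end{equation}

For lower bounds we use the following inequality. If the means of real random variables $X,X'$ differ by $m$, then
\begin{equation}\label{eq:lower}
\TV(X,X')\ \ge\ \frac{m^2}{m^2+2\operatorname{Var}X+2\operatorname{Var}X'}.
\end{equation}
To see this, place the origin midway between the means, let $P,P'$ be the two laws, and note that $m^2\le2\TV(X,X')\int x^2\,d(P+P')$ by Cauchy--Schwarz.

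\subsection{Tools from free probability}\label{sec:free}

We refer to \cite{AGZ,NS} for the following facts. Moments and free cumulants are polynomials in each other. Free convolution with the standard semi-circular law $\sigma$ leaves $\kappa_k$ unchanged for $k\ne2$. The normalized GOE matrix $W=B/\sqrt n$ is asymptotically free from bounded deterministic matrices. The monic Chebyshev polynomials $U_k$ are orthonormal for $\sigma$, and $|U_k|\le k+1$ on $[-2,2]$. If $s(e)$ is the semi-circular element attached to a unit vector $e$ on the full Fock space, then $U_k(s(e))$ maps the vacuum to $e^{\otimes k}$.

\begin{defi}
Let $\gamma\in\R^n$ list the quantiles of $\sigma$ at the levels $(i-\frac12)/n$. An ordered vector $\Lambda\in\R^n$ is \emph{$\varepsilon$-regular} if $\|\Lambda/\sqrt n-\gamma\|\le\varepsilon$.
\end{defi}

The $\varepsilon$-regular vectors form a convex set. Put $j_0=\lceil3\log_2L\rceil$.

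\begin{lem}\label{lem:regular}
Fix $\varepsilon>0$ and $q<\infty$, and suppose $\|A\|\le L\sqrt N$. With probability at least $1-e^{-cN}$, we have $\|\Lambda_j\|\le2L\sqrt{n_j}$ for all $j$, and $\Lambda_j$ is $\varepsilon$-regular for all $j\ge j_0$. Also, $\|\Lambda_j\|/\sqrt{n_j}$ has $L^q$ norm at most $C+2^{-j/2}L$.
\end{lem}

\begin{proof}
We have $\|\D_j\|\le\|A\|+\sum_{i\le j}\|B_i\|$, which gives the last claim. With probability at least $1-e^{-cN}$, every $\|B_i\|$ is at most $3\sqrt{n_{i-1}}$, and then $\|\D_j\|\le\|A\|+8\sqrt{n_j}$ for all $j$.

Fix a large $\ell=\ell(\varepsilon)$. For $j\ge j_0$ write $\D_j=I_{2^\ell}\otimes\D_{j-\ell}+Y$, where $Y$ is the disco of depth $\ell$ with zero seed. On the event above, the first summand has norm at most $\varepsilon\sqrt{n_j}/2$. By $\ell$ applications of asymptotic freeness, the spectral measure of $Y/\sqrt{n_j}$ tends to the semi-circular law of variance $1-2^{-\ell}$. By \cite[Corollary 2.2]{BBvH}, any centered symmetric Gaussian matrix $Y$ of order $n$ satisfies
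\[
\E\|Y\|\ \le\ 2\|\E Y^2\|^{1/2}+C\|\E Y^2\|^{1/4}\|\operatorname{Cov}Y\|^{1/4}(\log n)^{3/4},
\]
where $\operatorname{Cov}Y$ is the covariance matrix of the entries. Here $\|\E Y^2\|\le n_j+\ell$ and $\|\operatorname{Cov}Y\|\le2^{\ell+1}$, so $\E\|Y\|\le(2+o(1))\sqrt{n_j}$. The ordered eigenvalues of $Y/\sqrt{n_j}$ are $O(n_j^{-1/2})$-Lipschitz functions of the Gaussian entries. It follows that their sup-distance from $\gamma$ has median at most $\varepsilon/4$, and by Gaussian concentration exceeds $\varepsilon/2$ with probability at most $e^{-cn_j}$. Now sum over $j$.
\end{proof}

For $\Lambda\in\R^n$ define
\[
T_k(\Lambda)\ =\ n\,\kappa_k(\Lambda/\sqrt n)\ =\ n^{1-k/2}\kappa_k(\Lambda).
\]
If $\rho\ge1$ and $\|\Lambda\|,\|\Lambda'\|\le\rho\sqrt n$, then differentiating the moments gives
\begin{equation}\label{eq:Tlip}
|T_k(\Lambda)-T_k(\Lambda')|\ \le\ C\rho^C|\Lambda-\Lambda'|.
\end{equation}
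One step of the chain multiplies $T_k$ by $2^{1-k/2}$, up to a noise which barely depends on $\Lambda$.

\begin{lem}\label{lem:cumulant}
Fix $k\ge3$, let $B$ be GOE, and define $\xi_k$ by
\[
T_k(S(\Lambda,B))\ =\ 2^{1-k/2}\big(T_k(\Lambda)+\xi_k(\Lambda,B)\big).
\]
If $\rho\ge1$ and $\|\Lambda\|,\|\Lambda'\|\le\rho\sqrt n$, then
\[
\|\xi_k(\Lambda,B)\|_2\ \le\ C\rho^C,\qquad
\|\xi_k(\Lambda,B)-\xi_k(\Lambda',B)\|_2\ \le\ C\rho^C\,\frac{|\Lambda-\Lambda'|}{n}.
\]
\end{lem}

\begin{proof}
Put $D=\Lambda/\sqrt n$ and $H=(D+W)\oplus(D-W)$, so that $\xi_k=n(\kappa_k(H)-\kappa_k(D))$. Write $\tr H^l=P_l+e_l$, where $P_l$ is the $l$-th moment of the free convolution of the spectral measure of $D$ with $\sigma$. By Wick's formula, $n\E e_l$ is a fixed polynomial in $1/n$ and the moments of $D$.

Let $\partial$ denote the derivative with respect to $D$ in a diagonal direction $\Psi$, and suppress factors $C\rho^C$. Each moment of $D$ has derivative $O(|\Psi|n^{-1/2})$. As functions of the Gaussian entries of $B$, the variables $\tr H^l$ and $\partial\tr H^l$ have gradients of length $O(n^{-1})$ and $O(|\Psi|n^{-3/2})$, up to powers of $1+\|W\|$. The Gaussian Poincar\'e inequality in $L^q$ therefore gives, for each fixed $q$,
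\[
\|e_l\|_q\ =\ O(n^{-1}),\qquad \|\partial e_l\|_q\ =\ O(|\Psi|n^{-3/2}).
\]
The moments $P_l$ have $k$-th free cumulant $\kappa_k(D)$. Hence $\kappa_k(H)-\kappa_k(D)$ is a polynomial in the $e_l$ and the moments of $D$, and each of its monomials contains some $e_l$. By H\"older's inequality it obeys the same two bounds. Integrate the second along the segment with $\Psi=(\Lambda'-\Lambda)/\sqrt n$.
\end{proof}

\section{Proofs}

\subsection{Smoothing in one step}\label{sec:tv}

Although no translation of $B$ compensates for a change of $\Lambda$, a nonlinear change of $B$ does. It conjugates $\Lambda+B$ and $\Lambda-B$ by two different rotations.

\begin{lem}\label{lem:tv}
Let $\Lambda,\Lambda'\in\R^n$ be traceless and $\frac1{100}$-regular, and let $B$ be GOE. Then
\[
\TV\big(S(\Lambda,B),S(\Lambda',B)\big)\ \le\ C|\Lambda-\Lambda'|+e^{-cn}.
\]
\end{lem}

\begin{proof}
Put $\Psi=(\Lambda'-\Lambda)/\sqrt n$ and $D=D_s=\Lambda/\sqrt n+s\Psi$ for $0\le s\le1$, so that $\|D\|\le3$. On the space of traceless symmetric matrices define
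\begin{equation}\label{eq:L}
\cL\Phi\ =\ [D,[D,\Phi]]+[W,[W,\Phi]],\qquad
\cM\Phi\ =\ [D,[W,\Phi]]+[W,[D,\Phi]].
\end{equation}
The operator $\cL$ is self-adjoint, and $\langle\Phi,\cL\Phi\rangle=|[D,\Phi]|^2+|[W,\Phi]|^2$. By Lemma \ref{lem:gap} there is $c_0>0$ such that, for each $s$, we have $\|W\|\le3$ and $\cL\ge c_0$ with probability at least $1-e^{-cn}$.

Let $\chi(s,W)\in[0,1]$ be a product of piecewise linear functions of $\|W\|$ and $\lambda_{\min}(\cL)$, equal to $1$ on this event, and to $0$ if $\|W\|\ge4$ or $\lambda_{\min}(\cL)\le c_0/2$. It is $C$-Lipschitz in $W$ and $C|\Psi|$-Lipschitz in $s$. On its support put $\Phi=\cL^{-1}\Psi$ and $P=\cM\Phi$. Then
\begin{equation}\label{eq:tangent}
\Psi\pm P\ =\ [D\pm W,[D\pm W,\Phi]].
\end{equation}
Let $F$, with $|F|\le1$, be a smooth compactly supported function of the $2n$ numbers $\Tr(D\pm W)^k$, $1\le k\le n$. The derivative of $\Tr X^k$ along a commutator with $X$ is zero. So by \eqref{eq:tangent}, $\partial_sF$ is minus the derivative of $F$ with respect to $W$ in the direction $P$.

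Write $W=\sqrt{2/n}\sum_ag_aE_a$, where $(E_a)$ is an orthonormal basis of the symmetric matrices and the $g_a$ are independent standard Gaussians. Let $u(g)$ be the vector of coordinates of $\sqrt{n/2}\,\chi P$, and let $\nabla^*u=g\cdot u-\operatorname{div}u$. Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
\frac{d}{ds}\E[\chi F]\ =\ \E[F\,\partial_s\chi]-\E[u\cdot\nabla_gF]\ =\ \E\big[F\,(\partial_s\chi-\nabla^*u)\big].
\end{equation}
The standard bound for the Gaussian divergence \cite[Proposition 1.3.1]{Nu} reads
\[
\E(\nabla^*u)^2\ \le\ \E|u|^2+\E|\nabla_gu|^2\ =\ \frac n2\,\E|\chi P|^2+\E\sum_a|\partial_a(\chi P)|^2,
\]
where $\partial_a$ is the derivative with respect to $W$ in the direction $E_a$.

On the support of $\chi$ we have $|\Phi|,|P|\le C|\Psi|$ and $\partial_aP=(\partial_a\cM)\Phi-\cM\cL^{-1}(\partial_a\cL)\Phi$. Hence
\[
|\partial_aP|\ \le\ C\big(|[E_a,\Phi]|+|[E_a,[D,\Phi]]|+|[E_a,[W,\Phi]]|\big).
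\]
Since $\sum_aE_a^2=\frac{n+1}2I$, every matrix $Y$ satisfies $\sum_a|[E_a,Y]|^2\le2(n+1)|Y|^2$. Also $\sum_a(\partial_a\chi)^2\le C$. Therefore \eqref{eq:ibp} is at most $C\sqrt n\,|\Psi|=C|\Lambda-\Lambda'|$ in absolute value.

Integrate in $s$ and remove $\chi$ at the two endpoints, at a cost of $e^{-cn}$. The supremum over $F$ then bounds the total variation distance between the laws of the $2n$ traces, and these traces determine $S$.
\end{proof}

\subsection{Contraction in one step}\label{sec:contract}

Next we use the same $B$ for two spectra. The factor $\sqrt2$ allowed by \eqref{eq:HW} improves greatly once a few cumulants are accounted for.

\begin{lem}\label{lem:contract}
Fix $K\ge3$ and $\theta>2^{(1-K)/2}$. There is $\varepsilon>0$ such that, for all traceless $\varepsilon$-regular $\Lambda,\Lambda'\in\R^n$ and $B$ from the GOE,
\[
\|S(\Lambda,B)-S(\Lambda',B)\|_2\ \le\ \theta|\Lambda-\Lambda'|+C\sum_{k=2}^K|T_k(\Lambda)-T_k(\Lambda')|.
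\]
\end{lem}

\begin{proof}
For a diagonal matrix $D$ with entries $d_a$, let $x_i$ and $u_i$ be the ordered eigenvalues and the unit eigenvectors of $X=(D+W)/\sqrt2$. For a symmetric matrix $Y$ put $QY=(\langle u_i,Yu_i\rangle)_{i\le n}$, so that $|QY|\le|Y|$. We claim that if $n\to\infty$ and $\|D-\gamma\|\to0$, then unit vectors $\delta\in\R^n$ orthogonal to $1,\gamma,\dots,\gamma^{K-1}$ satisfy
\begin{equation}\label{eq:claim}
\limsup\|Q\delta\|_2\ \le\ 2^{-K/2}.
\end{equation}
Let $\phi_M(x,y)=(1-(x-y)^2/25)^{2M}$. This is nonnegative and equals $1$ on the diagonal, so
\[
\E|QY|^2\ \le\ q_M(Y)\ :=\ \E\sum_{i,j}\phi_M(x_i,x_j)\langle u_i,Yu_j\rangle^2.
\]
The form $q_M(Y)$ is a linear combination of the quantities $\E\Tr(X^kYX^lY)$ with $k+l\le4M$. We treat polynomials in $D$ and their orthogonal complement separately.

\emph{Polynomials in $D$.} The pair $(X,D)$ converges in distribution to $s(e)$ and $s((e+f)/\sqrt2)$, with $e,f$ orthonormal. Let $Y_k=U_k(D)-2^{-k/2}U_k(X)$. Its limit corresponds to the Fock vector $2^{-k/2}((e+f)^{\otimes k}-e^{\otimes k})$, which is a combination of words $e^{\otimes a}\otimes w\otimes e^{\otimes b}$ with $w$ beginning and ending in $f$. For fixed $w$, left and right multiplication by $s(e)$ act on these words as multiplication by $x$ and $y$ act on the basis $U_a(x)U_b(y)$ of $L^2(\sigma\otimes\sigma)$. Hence $q_M(Y_k)/n\to\iint\phi_Mh_k\,d\sigma\,d\sigma$ for a polynomial $h_k$ not depending on $M$. Letting $M\to\infty$ gives $\E|QY_k|^2=o(n)$. Thus for finitely many bounded coefficients $c_k$,
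\begin{equation}\label{eq:smooth}
\E\Big|Q\sum_kc_k\frac{U_k(D)}{\sqrt n}\Big|^2\ =\ \sum_k2^{-k}c_k^2+o(1).
\end{equation}

\emph{The complement.} Let $Y$ be diagonal, with entries $y_a$. In Wick's formula for $q_M(Y)$, a term with $m$ pairs of factors $W$ equals $n^{-m}$ times a product of at most $m+1$ traces of diagonal matrices. The two copies of $Y$ lie either in the same trace or in different ones. Therefore
\begin{equation}\label{eq:wick}
q_M(Y)\ =\ \sum_ah(d_a)y_a^2+\frac1n\sum_{a,b}\tilde h(d_a,d_b)y_ay_b,
\end{equation}
where $h,\tilde h$ are polynomials of degree at most $4M$ whose coefficients are bounded in terms of $M$. Taking $y$ to be the $a$-th coordinate vector shows that
\[
h(d_a)\ =\ \E\iint\phi_M\,d\nu_a\,d\nu_a+O(1/n),
\]
where $\nu_a$ is the spectral measure of $X$ at that vector.

Each moment of $\nu_a$ has variance $O(1/n)$ by the Poincar\'e inequality. By Wick's formula, $\E U_k(X)$ is a polynomial in $D$ with convergent coefficients. The limiting polynomial is $2^{-k/2}U_k$, because $\E\tr U_k(X)U_l(D)\to2^{-k/2}\mathbf 1_{k=l}$. So, uniformly in $a$, the moments of $\nu_a$ are asymptotically those of
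\[
\sum_{k\ge0}2^{-k/2}U_k(\gamma_a)U_k(x)\,d\sigma(x).
\]
The density here is bounded by an absolute constant. Given $\eta>0$, we may thus fix $M$ so that $\max_a|h(d_a)|\le\eta^2$ for large $n$. If $Y$ is orthogonal to $1,D,\dots,D^{4M}$, the second sum in \eqref{eq:wick} vanishes, and $\|QY\|_2\le\eta|Y|$.

Now write $\delta=\sum_{k\le4M}c_kU_k(D)/\sqrt n+Y$ with such a $Y$. The vectors $U_k(D)/\sqrt n$ are asymptotically orthonormal, so $\sum c_k^2\le1+o(1)$, and $c_k=o(1)$ for $k<K$. By \eqref{eq:smooth}, $\|Q\delta\|_2\le2^{-K/2}+\eta+o(1)$. This proves \eqref{eq:claim}.

\emph{Conclusion.} Let $\Pi$ be the orthogonal projection onto the span of $1,\gamma,\dots,\gamma^{K-1}$, and now put $\delta=\Lambda'-\Lambda$. The derivative in $s$ of the ordered spectrum of $\Lambda+s\delta+B$ is $Q\delta$, with $D=(\Lambda+s\delta)/\sqrt n$. By \eqref{eq:claim}, its $L^2$ norm is at most $(2^{-K/2}+\eta)|\delta|+|\Pi\delta|$, for any given $\eta>0$, once $\varepsilon$ is small and $n$ is large. The same holds with $-B$. Sorting two lists does not increase their distance, so
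\[
\|S(\Lambda,B)-S(\Lambda',B)\|_2\ \le\ \sqrt2\,(2^{-K/2}+\eta)|\delta|+\sqrt2\,|\Pi\delta|.
\]
For $1\le k\le K$ we have
\[
\Tr(\Lambda'/\sqrt n)^k-\Tr(\Lambda/\sqrt n)^k\ =\ k\,\langle\gamma^{k-1}/\sqrt n,\delta\rangle+O(\varepsilon|\delta|).
\]
The left side is $O(\sum_{l=2}^K|T_l(\Lambda)-T_l(\Lambda')|)$, since moments are polynomials in cumulants and both first cumulants vanish. The Gram matrix of the vectors $\gamma^{k-1}/\sqrt n$ has an invertible limit. Hence $|\Pi\delta|\le C\varepsilon|\delta|+C\sum_{l=2}^K|T_l(\Lambda)-T_l(\Lambda')|$, with $C$ depending only on $K$. Take $\eta$ and $\varepsilon$ small.
\end{proof}

\subsection{Coupling over \texorpdfstring{$d$}{d} steps}\label{sec:iterate}

The cumulant $\kappa_2$ does not contract. We match it by coupling the Hilbert--Schmidt norms of the blocks, while using the same directions in both chains. Put $j_1=d-\lceil\sqrt d\,\rceil$.

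\begin{prop}\label{prop:upper}
Fix $K\ge3$ and $\alpha>2/(K-1)$, and let $d\ge\alpha\log_2N$. Let $A,A'$ be random traceless seeds of norm at most $L\sqrt N$. Suppose $|\kappa_k(A)-\kappa_k(A')|\le\beta_k$ for $2\le k\le K$ and all possible values of $A$ and $A'$, where $\beta_2\le d^2$. Then, uniformly as $N\to\infty$,
\[
\Delta_d(A,A')\ \le\ \TV\big(\kappa_2(A)+Z_{j_1},\ \kappa_2(A')+Z_{j_1}\big)+C\sum_{k=3}^K\beta_k\,n_d^{1-k/2}+o(1).
\]
\end{prop}

\begin{proof}
Choose $\theta$ with $2^{(1-K)/2}<\theta<\min(2^{1-K/2},2^{-1/\alpha})$, and take $\varepsilon\le\frac1{100}$ from Lemma \ref{lem:contract}. Note that $L\le Cd$.

A GOE matrix is the product of its norm $R=|B|$ and an independent direction $\Omega$. Couple $(A,R_1,\dots,R_{j_1})$ with $(A',R_1',\dots,R_{j_1}')$ so as to maximize the probability of the event
\[
\mathcal S\ =\ \Big\{\kappa_2(A)+\sum_{j\le j_1}R_j^2/n_{j-1}\ =\ \kappa_2(A')+\sum_{j\le j_1}R_j'^{\,2}/n_{j-1}\Big\}.
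\]
Then $\p(\mathcal S^c)$ is the first term of the asserted bound. Independently of these variables, take independent GOE matrices $\tilde B_j=\tilde R_j\Omega_j$. For $j\le j_1$ drive the two chains $\Lambda_j,\Lambda_j'$ by $B_j=R_j\Omega_j$ and $B_j'=R_j'\Omega_j$. For $j>j_1$ drive both by $\tilde B_j$. Each chain has the correct law. By Gaussian concentration of the radii, $|B_j-\tilde B_j|$ and $|B_j'-\tilde B_j|$ are bounded in every $L^q$, uniformly in $j$.

Let $\cG_j$ be the event that $\mathcal S$ holds and that both chains satisfy the norm and regularity conditions of Lemma \ref{lem:regular} up to level $j$. Put
\[
a_j\ =\ \|(\Lambda_j-\Lambda_j')\mathbf 1_{\cG_j}\|_2,\qquad
b_{k,j}\ =\ \|(T_k(\Lambda_j)-T_k(\Lambda_j'))\mathbf 1_{\cG_j}\|_2.
\]
By \eqref{eq:walk}, $b_{2,j}\le d^2+C\sqrt d$ for $j<j_1$, and $b_{2,j}=0$ for $j\ge j_1$.

The matrix $\tilde B_{j+1}$ is independent of $(\Lambda_j,\Lambda_j',\cG_j)$, so Lemmas \ref{lem:cumulant} and \ref{lem:contract} apply conditionally to a step driven by it. For $j<j_1$, replacing it by $B_{j+1}$ or $B_{j+1}'$ changes the new spectrum by $O(1)$ and each $T_k$ by $O(L^C)$ in $L^2$, by \eqref{eq:HW} and \eqref{eq:Tlip}. With $f_j=d^C\mathbf 1_{j<j_1}$, we obtain
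\begin{align}
a_{j+1}\ &\le\ \sqrt2\,a_j+f_j&&(j\ge0),\label{eq:r1}\\
a_{j+1}\ &\le\ \theta a_j+C\sum_{k=3}^Kb_{k,j}+f_j&&(j\ge j_0),\label{eq:r2}\\
b_{k,j+1}\ &\le\ 2^{1-k/2}b_{k,j}+L^Ca_j/n_j+f_j&&(j\ge0,\ 3\le k\le K).\label{eq:r3}
\end{align}

We first derive a crude bound. Let $z_j=a_j+C_1\sum_{k=3}^Kb_{k,j}$, with $C_1$ a large constant. Then $z_0\le L^CN$, and \eqref{eq:r1} and \eqref{eq:r3} give $z_{j_0}\le d^CN$, since $j_0=O(\log L)$. For $j\ge j_0$ and large $N$, \eqref{eq:r2} and \eqref{eq:r3} give $z_{j+1}\le0.8z_j+Cf_j$. So $a_j\le d^CN$ for all $j$.

The middle term of \eqref{eq:r3} is therefore at most $d^C2^{-j}$, and summing gives
\[
b_{k,j}\ \le\ \beta_k\,n_j^{1-k/2}+d^C2^{-\max(j-j_1,0)/2}.
\]
Insert this in \eqref{eq:r2}. Since $\theta<2^{1-k/2}\le2^{-1/2}$ for $3\le k\le K$, the geometric sums are dominated by their last terms, and
\[
a_{d-1}\ \le\ C\sum_{k=3}^K\beta_k\,n_d^{1-k/2}+d^C2^{-\sqrt d/2}+d^CN\theta^d.
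\]
The last two terms are $o(1)$, because $N\le2^{d/\alpha}$ and $2^{1/\alpha}\theta<1$. Finally, apply Lemma \ref{lem:tv} to the last step, conditionally on $(\Lambda_{d-1},\Lambda_{d-1}')$. This gives
\[
\Delta_d(A,A')\ \le\ \p(\cG_{d-1}^c)+Ca_{d-1}+e^{-cN},
\]
and $\p(\cG_{d-1}^c)\le\p(\mathcal S^c)+2e^{-cN}$ by Lemma \ref{lem:regular}.
\end{proof}

\subsection{General seeds}\label{sec:general}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is trivial if $|\kappa_2(A)-\kappa_2(A')|>d^2$. Otherwise it follows from Proposition \ref{prop:upper} and \eqref{eq:shift}.

For the lower bound we give one statistic for each term of $\Theta$. By \eqref{eq:walk}, $\kappa_2(\Lambda_d)/\sqrt d$ has bounded variance, and its two means differ by the first term of $\Theta$. For $k\ge3$, Lemma \ref{lem:cumulant} gives
\[
T_k(\Lambda_d)\ =\ n_d^{1-k/2}\kappa_k(A)+\sum_{j<d}2^{(1-k/2)(d-j)}\xi_k(\Lambda_j,B_{j+1}).
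\]
By Lemmas \ref{lem:regular} and \ref{lem:cumulant}, the terms with $j<d/2$ have total $L^2$ norm $O(L^C2^{-d/4})=o(1)$. For $j\ge d/2$, the variable $\|\Lambda_j\|/\sqrt{n_j}$ is bounded in every $L^q$, and $|\Lambda_j-\sqrt{n_j}\,\gamma|/n_j\to0$ in probability, uniformly in $j$. So replacing $\Lambda_j$ by $\sqrt{n_j}\,\gamma$ in $\xi_k$ costs $o(1)$ in $L^2$. Hence
\begin{equation}\label{eq:stat}
\operatorname{Var}T_k(\Lambda_d)\ \le\ C,\qquad
\E T_k(\Lambda_d)\ =\ n_d^{1-k/2}\kappa_k(A)+c_{k,N,d}+o(1),
\end{equation}
where $c_{k,N,d}$ does not depend on the seed. Apply \eqref{eq:lower} to the statistic belonging to the largest term of $\Theta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The case of unequal traces is clear, so we may assume that both traces vanish. Regard the spectra at a large level $i$ as new seeds of order $n_i$. With probability tending to $1$ as $i\to\infty$, both have norm at most $\sqrt{n_i}\log n_i$. For any fixed values of these seeds, $\Theta\to0$ as the remaining depth tends to infinity. By Theorem \ref{thm:main}, convexity of total variation, and bounded convergence, $\limsup_d\Delta_d(A,A')$ is at most a quantity that tends to $0$ as $i\to\infty$.
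\end{proof}

\subsection{Palindromic Toeplitz seeds}\label{sec:pst}

\begin{proof}[Proof of Theorem \ref{thm:pst}]
Conditioning a seed on an event of probability $1-o(1)$ changes every total variation distance below by $o(1)$, and we do so freely. Each variable $b_j$ occurs a bounded number of times in each row of $A$. Symmetrization and the non-commutative Khintchine inequality therefore give $\E\|A\|=O(\sqrt{N\log N})$. Also $\|A'\|=O(\sqrt N)$ in probability. So we may assume that the seeds have norm at most $L\sqrt N$.

(a) Each $b_j$ with $0<j<(N-1)/2$ occupies $2N+2$ entries of $A$. By the Central Limit Theorem,
\begin{equation}\label{eq:seedclt}
\frac{\kappa_2(A^\circ)-N}{2\sqrt N}\ \longrightarrow\ \mathcal N\Big(0,\frac{\mu_4-1}2\Big),\qquad
\frac{\kappa_2(A'^\circ)-N}{2\sqrt N}\ \longrightarrow\ 0
\end{equation}
in distribution. Let $\tau_j=\TV(\kappa_2(A^\circ)+Z_j,\kappa_2(A'^\circ)+Z_j)$. By \eqref{eq:walk}, $\Delta_d\ge\tau_d$. If $t=0$, then $\operatorname{Var}Z_d=o(N)$, so $\tau_d\to1$.

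If $t>0$, apply Proposition \ref{prop:upper} with $K=3$, $\alpha=2$, $\beta_2=L^2N$ and $\beta_3=2L^3N^{3/2}$. It gives
\[
\tau_d\ \le\ \Delta_d\ \le\ \tau_{j_1}+o(1).
\]
For $t=\infty$ we have $\tau_{j_1}\to0$ by \eqref{eq:shift} and \eqref{eq:seedclt}. For $0<t<\infty$ and $j\in\{j_1,d\}$, the variable $(Z_j-\E Z_j)/(2\sqrt N)$ tends to $\mathcal N(0,t)$ by Lyapunov's theorem. Log-concave densities that converge weakly to a density converge in $L^1$ \cite[Proposition 2]{CS}, so this convergence holds in total variation. Convergence in total variation to a Gaussian persists after adding an independent, weakly convergent variable. By \eqref{eq:seedclt}, both $\tau_d$ and $\tau_{j_1}$ have the stated limit.

(b) Take $K=4$ and $\alpha=3/4$. Since $\Delta_d$ is nonincreasing, and the lower bound tends to $1$ at $d=\lceil\alpha\log_2N\rceil$, it suffices to treat $d\ge\alpha\log_2N$. For random signs $\tr A^2=\tr A'^2=N$, so $|\kappa_2(A^\circ)-\kappa_2(A'^\circ)|\le1$. In the rescaled version the second cumulants agree, and the scale factors tend to $1$ in probability, so they do not affect what follows. By \cite{MMS} and Wigner's theorem,
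\begin{equation}\label{eq:k4}
\kappa_4(A^\circ)/N^2\ \longrightarrow\ 3-2\ =\ 1,\qquad \kappa_4(A'^\circ)/N^2\ \longrightarrow\ 0
\end{equation}
in probability, and we condition so that this holds surely.

As $A^\circ$ has zero diagonal, $\Tr(A^\circ)^3$ is a sum over triangles with distinct vertices. There are $O(N^2)$ triangles in which some $b_j$ is repeated. Each set of three distinct variables arises from $O(N)$ triangles, there are at most $N^3$ triangles in all, and the products over different sets are orthonormal. Hence $\|\Tr(A^\circ)^3\|_2=O(N^2)$, that is, $\|\kappa_3(A^\circ)\|_2=O(N)$. For the Wigner seed, $\|\Tr A'^3\|_2=O(N^{3/2})$ and $\|\tr A'\|_6=O(N^{-1/2})$, so $\|\kappa_3(A'^\circ)\|_2=O(\sqrt N)$.

Since $N^2/n_d=t$, we get $\E\Theta\le C(\sqrt t+t)+o(1)$. The upper bound, which is trivial for $t\ge1$, now follows from Theorem \ref{thm:main} and convexity. By \eqref{eq:stat} and \eqref{eq:k4}, the statistic $T_4(\Lambda_d)$ has variance at most $C+o(t^2)$ under either seed, and its two means differ by $(1+o(1))t+o(1)$. The lower bound follows from \eqref{eq:lower}.
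\end{proof}

\section{Future Work}

We used Gaussian blocks in an essential way: they make the spectra a Markov chain, and they permit the integration by parts in Lemma \ref{lem:tv}. For other Wigner blocks the eigenvectors of the seed enter as well, and we do not know whether Theorem \ref{thm:main} remains true, even if the entries have a smooth density.

Theorem \ref{thm:pst}(b) locates the cutoff within a bounded window but does not give the profile inside it. We expect the profile to be the total variation distance between the two limiting laws of $(T_3(\Lambda_d),T_4(\Lambda_d))$. A proof would require showing that these statistics are asymptotically sufficient, whereas Lemma \ref{lem:tv} loses a constant factor.

\appendix

\section{A Spectral Gap for Commutators}\label{app:gap}

\begin{lem}\label{lem:gap}
There are $c_0,c>0$ with the following property. Let $D$ be diagonal with $\|D-\gamma\|\le\frac1{100}$, and let $W=B/\sqrt n$ with $B$ from the GOE. With probability at least $1-e^{-cn}$, we have $\|W\|\le3$ and
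\[
|[D,\Phi]|^2+|[W,\Phi]|^2\ \ge\ c_0|\Phi|^2\qquad\text{for all traceless symmetric }\Phi.
\]
\end{lem}

\begin{proof}
The bound on $\|W\|$ is standard. Suppose it holds and that some $\Phi$ violates the inequality. Pass to an eigenbasis of $\Phi$, with eigenvalues $\varphi_a$, and give the pair $\{a,b\}$ the weight $w_{ab}=D_{ab}^2+W_{ab}^2$. The weighted degrees are at most $18$, and
\[
\sum_{a,b}w_{ab}(\varphi_a-\varphi_b)^2\ <\ c_0\sum_a\varphi_a^2,\qquad\sum_a\varphi_a\ =\ 0.
\]
Cheeger's inequality for weighted graphs \cite{LS} gives a set of $r$ vertices, $1\le r\le n/2$, whose edge boundary has weight at most $\eta^2r$, where $\eta^2=C\sqrt{c_0}$. The projection $P$ onto the corresponding eigenvectors satisfies
\begin{equation}\label{eq:cheeger}
|(I-P)DP|^2+|(I-P)WP|^2\ \le\ \eta^2r.
\end{equation}
Let $V$ be the $n\times r$ isometry whose columns $v_a$ diagonalize $PDP$ on the range of $P$, with eigenvalues $t_a\in[-3,3]$. Then
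\begin{equation}\label{eq:almost}
\sum_{a\le r}|(D-t_a)v_a|^2\ \le\ \eta^2r.
\end{equation}

Return to the standard basis, and let $\mathcal V_r$ be the deterministic set of all isometries satisfying \eqref{eq:almost} for some $t_a\in[-3,3]$. Round each $t_a$ to the nearest multiple $t_a'$ of $\frac1{100}$, and delete the coordinates $i$ of $v_a$ for which $|D_{ii}-t_a'|>\frac1{50}$. By \eqref{eq:almost} this moves $V$ by at most $C\eta\sqrt r$. The density of $\sigma$ is at most $1/\pi$, so at most $n/10$ coordinates remain in each column. The resulting matrix lies in a ball of radius $\sqrt r$ in one of $C^r$ subspaces, each of dimension at most $rn/10$. Hence $\mathcal V_r$ contains a $C\eta\sqrt r$-net with at most $C^r(3/\eta)^{rn/10}$ points.

If $V_0$ is a net point closest to $V$, then \eqref{eq:cheeger} and $\|W\|\le3$ give
\[
|(I-V_0V_0^\top)WV_0|\ \le\ C\eta\sqrt r.
\]
For fixed $V_0$, the square of the left side is $1/n$ times a chi-square variable with $r(n-r)\ge rn/2$ degrees of freedom. For small $\eta$, this event therefore has probability at most $(C\eta)^{rn/2}$. The probability that a violating $\Phi$ exists while $\|W\|\le3$ is thus at most
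\[
\sum_{r\ge1}C^r(3/\eta)^{rn/10}(C\eta)^{rn/2},
\]
which is less than $e^{-n}$ if $c_0$ is small enough.
\end{proof}

\end{document}
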